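\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\proofpart}[1]{\par\medskip\noindent\underline{\textit{#1}}\par\nopagebreak\smallskip}
\allowdisplaybreaks

\title{\textbf{Static Event-Triggered Extremum Seeking with Regular Trigonometric Dithers Can Be Accurate at All Small Thresholds Only in Even Dimensions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines which dithers allow extremum seeking, with the static event trigger of Rodrigues, Oliveira, Hsu, Diagne and Krstic, to keep the accuracy of the continuously updated loop. We study the actual, non-averaged system on a quadratic map with $n$ inputs and a nonzero extremum value. The demodulating signal is a trigonometric polynomial that is regular, meaning that its derivative never vanishes. Call the loop accurate if it converges locally and exponentially to an $\Oh(a)$ neighborhood of the optimizer, uniformly over initial phases, small dither amplitudes $a$ and frequencies $\omega\geq\mathrm{const}/a^{2}$. We prove that the loop is accurate at all small thresholds if and only if the demodulating signal is a sum of uniform circular motions in mutually orthogonal planes. For odd $n$, therefore, no dither in this class works. For even $n$, an explicit dither works at every admissible threshold. For sinusoids with distinct frequencies and generic phases, the failure cannot be cured by raising $\omega$: there are intervals of thresholds, accumulating at zero, on which small amplitudes cause the estimate to be expelled from a fixed neighborhood of the optimizer in time $\Oh(a)$. The proof applies Ax's transcendence theorem to cycles with a prime number of events.
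\end{abstract}

\section{Introduction}

Extremum seeking control (ESC) estimates the gradient of an unknown map by adding a periodic dither to its input and demodulating its output. The stability theory of the method rests on averaging \cite{KW}. In the multivariable case, the usual practice is to give each input a sinusoid of its own frequency \cite{GKN}, although two inputs may also share a frequency in quadrature \cite{AK}. To first order in averaging, this choice is immaterial.

Event-triggered control holds the input constant until the sampling error exceeds a threshold, typically a fraction of the measured signal \cite{T}. Rodrigues, Oliveira, Hsu, Diagne and Krstic \cite{ROHDK} applied this rule to the demodulated signal of multivariable ESC. They proved exponential stability of an average system for every value $\sigma\in(0,1)$ of the triggering parameter. From this they inferred, in their Theorem~1, that the actual input approaches the optimizer up to an error $\Oh(a+1/\omega)$, where $a$ and $\omega$ are the amplitude and the frequency of the dither. Later designs follow a similar route \cite{Newton,Codesign}. Guarantees for the dithered system have also been obtained after changing the scheme. Abdelgalil and Poveda \cite{AP} analyze redesigned loops by hybrid averaging, and the small-gain results \cite{SG1,SG2} add an absolute offset to the threshold. These works give sufficient conditions. They do not determine when the original relative rule preserves the accuracy of ESC.

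The difficulty is that the trigger fires several times in each dither period, at phases determined by the dither itself. The held signal then need not have the same mean as the signal being sampled, and the average system of \cite{ROHDK} does not record the difference. The demodulated signal contains a carrier of size $1/a$. Hence any rectification of that carrier, however slight, overwhelms the gradient as $a\to0$.

This paper keeps the static trigger of \cite{ROHDK} and asks how much can be achieved by choosing the dither. We consider quadratic maps with a nonzero extremum value, and demodulating signals that are trigonometric polynomials with a nowhere vanishing derivative. Accuracy means the local, uniform $\Oh(a)$ estimate of Definition~\ref{def:acc}, which the continuously updated loop satisfies for every such dither. There are three results.
\begin{enumerate}
\item The loop is accurate at all small thresholds if and only if the demodulating signal is \emph{helical}, that is, a sum of uniform circular motions in orthogonal planes. Such a signal exists if and only if the number of inputs is even (Corollary~\ref{cor}).
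\item In every even dimension, one explicit dither gives accuracy for all $\sigma\in(0,1)$, with the decay rate computed in \cite{ROHDK} (Theorem~\ref{thm:pos}).
\item With the sinusoids of \cite{ROHDK}, the static rule stalls at the initial time. Generic phase shifts remove this defect when $n\geq2$, but the $\Oh(a+1/\omega)$ estimate remains false on intervals of thresholds accumulating at zero. For small $a$ and all large $\omega$, even the solution that starts at the optimizer is driven away (Theorem~\ref{thm:neg}).
\end{enumerate}

Several ingredients are borrowed. Circle maps describe the inter-event times of planar linear systems in \cite{RT,GM}, and the locking intervals used below are Arnold tongues \cite{Arnold}. Helical curves are the periodic screw lines of von Neumann and Schoenberg \cite{vNS}. Treating a family of closed polygons as an algebraic curve is familiar from Poncelet's theorem \cite{GH}. The step we believe to be new is a rigidity argument: by Ax's theorem \cite{Ax}, a family of cycles with a \emph{prime} number of events can be free of rectification only if the events are equally spaced.

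Section~\ref{sec:form} formulates the problem, and Section~\ref{sec:map} derives the map that generates the events. Helical and non-helical dithers are treated in Sections~\ref{sec:pos} and~\ref{sec:neg}. Section~\ref{sec:ex} gives examples and Section~\ref{sec:con} concludes. The algebraic results that we quote are stated in the Appendix.

\emph{Notation:} The Euclidean norm and the induced matrix norm are written $\|\cdot\|$. Angle brackets $\langle\cdot\rangle$ denote the mean of a $2\pi$-periodic function. The product $u^{T}v$ is bilinear, also for complex vectors. For a map $f$, $f^{k}$ is its $k$th iterate. Constants in $\Oh(\cdot)$ never depend on $a$, $\omega$ or the event index.

\section{Problem Formulation}\label{sec:form}

Consider the static map
\begin{equation}
y=Q(\theta)=Q^{*}+\tfrac12(\theta-\theta^{*})^{T}H^{*}(\theta-\theta^{*}),\qquad\theta\in\R^{n},
\end{equation}
and a gain $K\in\R^{n\times n}$.

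\begin{assumption}\label{as:1}
The matrix $H^{*}$ is symmetric and sign definite, and $Q^{*}\neq0$.
\end{assumption}

\begin{assumption}\label{as:2}
There are $P=P^{T}>0$ and $\alpha,\beta>0$ such that $(H^{*}K)^{T}P+PH^{*}K\leq-\alpha I$ and $2\|PH^{*}K\|\leq\beta$.
\end{assumption}

Apart from $Q^{*}\neq0$, these are the hypotheses of \cite{ROHDK} on the map and the gain. They imply that $K$ is invertible and that $\alpha\leq\beta$.

\subsection{Dither Signals}

Let $\phi=\phi_{0}+\omega t$ be the dither phase. The input and the gradient estimate are
\begin{equation}
\theta(t)=\hat\theta(t)+aS(\phi),\qquad\hat G(t)=\frac1aM(\phi)\,y(t).
\end{equation}

\begin{assumption}\label{as:3}
The signals $S,M:\R\to\R^{n}$ are $2\pi$-periodic trigonometric polynomials with $\langle M\rangle=0$ and $\langle MS^{T}\rangle=I$.
\end{assumption}

Let $N$ be the degree of $M$, and write
\begin{equation}\label{eq:fourier}
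M(\phi)=\sum_{j=1}^{N}(u_{j}\cos j\phi+v_{j}\sin j\phi)=\sum_{0<|j|\leq N}c_{j}e^{ij\phi},
\end{equation}
where $c_{j}=\overline{c_{-j}}=(u_{j}-iv_{j})/2$ for $j>0$. Since $\langle MS^{T}\rangle=I$, the vectors $u_{j},v_{j}$ span $\R^{n}$. The dithers of \cite{ROHDK} have components $S_{l}=b_{l}\sin j_{l}\phi$ and $M_{l}=(2/b_{l})\sin j_{l}\phi$, with distinct positive integers $j_{l}$.

\begin{definition}[Regular and Helical Dithers]
The dither is \emph{regular} if $M'(\phi)\neq0$ for all $\phi$. Its $j$th harmonic is \emph{circular} if $c_{j}^{T}c_{j}=0$, that is, if $u_{j}\perp v_{j}$ and $\|u_{j}\|=\|v_{j}\|$. The dither is \emph{helical} if all harmonics of $M$ are circular and lie in mutually orthogonal subspaces.
\end{definition}

For a helical dither, the nonzero vectors $u_{j},v_{j}$ come in pairs and form an orthogonal basis of $\R^{n}$. Thus $n$ is even.

\subsection{Event-Triggered Control Mechanism}

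As in \cite[Definition~1]{ROHDK}, let $t_{0}=0$ and, on $[t_{k},t_{k+1})$, set
\begin{gather}
\dot{\hat\theta}(t)=K\hat G(t_{k}),\qquad e(t)=\hat G(t_{k})-\hat G(t),\label{eq:loop}\\
t_{k+1}=\inf\{t>t_{k}:\ \sigma\alpha\|\hat G(t)\|^{2}-\beta\|e(t)\|\,\|\hat G(t)\|<0\},\label{eq:trig}
\end{gather}
with $\sigma\in(0,1)$. We call $\rho=\sigma\alpha/\beta\in(0,1)$ the \emph{threshold}. Wherever $\hat G\neq0$, the inequality in \eqref{eq:trig} reads $\|e\|>\rho\|\hat G\|$. The estimation error is $x=\hat\theta-\theta^{*}$.

\begin{definition}[Accuracy]\label{def:acc}
The loop is \emph{accurate} at the threshold $\rho$ if there are $C,m,r_{0},a_{0},\nu_{0}>0$ with the following property. For all $0<a\leq a_{0}$, $\omega\geq1/(\nu_{0}a^{2})$, $\phi_{0}\in\R$ and $\|x(0)\|\leq r_{0}$, every bounded time interval contains finitely many events, and
\begin{equation}\label{eq:acc}
\|\theta(t)-\theta^{*}\|\leq Ce^{-mt}\|x(0)\|+Ca,\qquad t\geq0.
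\end{equation}
\end{definition}

This is the input estimate of \cite[Theorem~1]{ROHDK}, with the meaning of a large frequency made explicit. The condition on $\omega$ says that the ripple of $\hat\theta$, of order $1/(a\omega)$, is small compared with the dither. The continuously updated loop satisfies \eqref{eq:acc} in this range (Remark~\ref{rem:ct}). Theorem~\ref{thm:neg}(b) does not depend on this convention.

\section{Closed-Loop System and Event Map}\label{sec:map}

\subsection{Vanishing Dithers and Dwell Time}

Relative triggers are known to behave badly near zeros of the monitored signal \cite{BH}. Here this takes the following form.

\begin{proposition}\label{prop:zero}
Let Assumptions~\ref{as:1}--\ref{as:3} hold. If $M$ has a zero, the loop is accurate at no threshold. If $M$ has no zero, then $t_{k+1}-t_{k}\leq2\pi/\omega$ for as long as $y\neq0$.
\end{proposition}

\begin{proof}
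Let $M(\phi_{0})=0$ and $x(0)=0$, and let $a$ be so small that $y(0)\neq0$. Then $\hat G(0)=0$, so $e(t)=-\hat G(t)\neq0$ for small $t>0$. Since $\rho<1$, rule \eqref{eq:trig} gives $t_{k}=0$ for all $k$.

If $M$ has no zero, the function $M(\phi(t_{k}))^{T}M(\cdot)$ is positive at $\phi(t_{k})$ and has zero mean. It therefore becomes negative within one period. At such a point $\|e\|>\|\hat G\|>0$.
\end{proof}

The first case includes the dithers of \cite{ROHDK}, for which $M(0)=0$, and all dithers with $n=1$. In the rest of this section, $M$ is regular and has no zero.

\subsection{Event Map}

On a constant map, the value of $\|e\|/\|\hat G\|$ at phase distance $s\geq0$ from an event at $\phi$ would be
\begin{equation}\label{eq:R}
R(\phi,s)=\frac{\|M(\phi+s)-M(\phi)\|}{\|M(\phi+s)\|}
=s\,\frac{\bigl\|\int_{0}^{1}M'(\phi+\tau s)\,d\tau\bigr\|}{\|M(\phi+s)\|}.
\end{equation}
The last expression is analytic near $s=0$, and $\partial_{s}R(\phi,0)=\|M'(\phi)\|/\|M(\phi)\|>0$. Hence there is $s_{0}>0$ such that, for all small $\rho$,
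\begin{equation}\label{eq:trans}
\partial_{s}R>0\ \text{ on }\R\times[0,s_{0}],\qquad\rho<\min_{\phi}R(\phi,s_{0}).
\end{equation}
Whenever \eqref{eq:trans} holds, define the \emph{event map} by $f_{\rho}(\phi)=\phi+s$, where $s\in[0,s_{0}]$ solves $R(\phi,s)=\rho$. It is analytic in $(\phi,\rho)$ and commutes with translation by $2\pi$. Moreover,
\begin{equation}\label{eq:f}
f_{\rho}(\phi)=\phi+\rho\,\frac{\|M(\phi)\|}{\|M'(\phi)\|}+\Oh(\rho^{2}),
\end{equation}
and there is $\rho_{1}>0$ such that $f_{\rho}'>0$ and $\partial_{\rho}f_{\rho}>0$ for $0\leq\rho\leq\rho_{1}$.

Let $\phi_{k},x_{k},y_{k}$ be the values of $\phi,x,y$ at $t_{k}$, and put $\eta=1/(a\omega)$. Integrating \eqref{eq:loop} gives
\begin{equation}\label{eq:x}
x_{k+1}=x_{k}+\eta\,y_{k}KM(\phi_{k})(\phi_{k+1}-\phi_{k}).
\end{equation}
Call $r>0$ \emph{admissible} if $Q(\theta^{*}+x)\neq0$ whenever $\|x\|\leq r$. All small radii are admissible. If $Q^{*}H^{*}$ is positive definite, every radius is admissible.

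\begin{lemma}\label{lem:pert}
Let $r$ be admissible and let \eqref{eq:trans} hold. If $a$ and $\eta$ are small and $\|x_{k}\|\leq r$, then $\phi_{k+1}=f_{\rho}(\phi_{k})+\Oh(a+\eta)$.
\end{lemma}

\begin{proof}
Hold the control over the phases $\phi_{k}+s$, $0\leq s\leq s_{0}$. Then $\theta$ stays within $\Oh(a+\eta)$ of $\theta^{*}+x_{k}$. Thus $y$ is bounded away from zero and $y_{k}/y=1+\Oh(a+\eta)$. Consequently,
\[
\frac{\|e\|}{\|\hat G\|}=\frac{\|(y_{k}/y)M(\phi_{k})-M(\phi_{k}+s)\|}{\|M(\phi_{k}+s)\|}=R(\phi_{k},s)+\Oh(a+\eta).
\]
The claim follows from \eqref{eq:trans}, because $\partial_{s}R$ has a positive lower bound.
\end{proof}

\section{Helical Dithers in Extremum Seeking}\label{sec:pos}

Theorem~\ref{thm:pos} shows that helical dithers give the actual loop the decay rate that \cite{ROHDK} obtains for its average system.

\begin{theorem}\label{thm:pos}
Let Assumptions~\ref{as:1}--\ref{as:3} hold and let the dither be helical. For all sufficiently small $\sigma$, the loop is accurate with
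\[
m=\frac{(1-\sigma)\alpha}{2\lambda_{\max}(P)},
\]
and $t_{k+1}-t_{k}=(\Delta+\Oh(a))/\omega$ for a constant $\Delta>0$. For every even $n$, these conclusions hold for all $\sigma\in(0,1)$ with the dither
\begin{equation}\label{eq:explicit}
S(\phi)=\bigl(\cos j\phi,\ \sin j\phi\bigr)_{j=n+1,\dots,3n/2},\qquad M=2S.
\end{equation}
\end{theorem}

\begin{proof}
We first locate the events, then remove the carrier, and finally prove stability.

\proofpart{A. Event Times}

Define $\Omega$ by $\Omega u_{j}=jv_{j}$ and $\Omega v_{j}=-ju_{j}$. This matrix is skew-symmetric and invertible, $\|\Omega\|=N$, and $M(\phi+s)=e^{s\Omega}M(\phi)$. The norm $\|M\|$ is constant, and
\[
M(\phi)^{T}M(\phi+s)=\|M\|^{2}\kappa(s),\qquad\kappa(s)=\sum_{j}w_{j}\cos js,\qquad w_{j}=\frac{\|u_{j}\|^{2}}{\|M\|^{2}}.
\]
The weights $w_{j}$ sum to one, and $R(\phi,s)^{2}=2-2\kappa(s)$.

Let $\bar N$ be the larger of the degrees of $M$ and $S$. Note that $\kappa'<0$ on $(0,\pi/\bar N)$. We claim that there is $\Delta\in(0,\pi/\bar N)$ with
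\begin{equation}\label{eq:cond}
\kappa(\Delta)=1-\rho^{2}/2,\qquad b\tan b<\rho,\quad\text{where }b=N\Delta/2.
\end{equation}
For small $\rho$ this is clear, since $\Delta=\Oh(\rho)$.

For the dither \eqref{eq:explicit}, we have $\bar N=N$ and all frequencies lie in $[2N/3,N]$. Thus $\kappa(\pi/(2N))\leq1/2$. For every $\rho<1$ there is therefore a solution $\Delta$ with $b<\pi/4$, and
\[
\rho=2\Bigl(\sum_{j}w_{j}\sin^{2}\frac{j\Delta}{2}\Bigr)^{1/2}\geq2\sin\frac{2b}{3}\geq\frac{4b}{\pi}>b\tan b.
\]
This proves the claim in both cases.

Condition \eqref{eq:trans} now holds for any $s_{0}\in(\Delta,\pi/\bar N)$, and $f_{\rho}(\phi)=\phi+\Delta$. Put $\nu=1/(a^{2}\omega)$ and assume $\nu\leq1$, so that $\eta=a\nu\leq a$. Fix an admissible $r$. The estimates below hold as long as $\|x_{k}\|\leq r$.

By Lemma~\ref{lem:pert}, $\Delta_{k}:=\phi_{k+1}-\phi_{k}=\Delta+\Oh(a)$. Also $\delta_{k}:=y_{k+1}-y_{k}=\Oh(a)$. Just before the update, $\|e\|=\rho\|\hat G\|$, which means that
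\[
\kappa(\Delta_{k})=\frac{y_{k}^{2}+(1-\rho^{2})y_{k+1}^{2}}{2y_{k}y_{k+1}}
=1-\frac{\rho^{2}}2-\frac{\rho^{2}}{2}\,\frac{\delta_{k}}{y_{k}}+\Oh(a^{2}).
\]
It follows that
\begin{equation}\label{eq:Delta}
\Delta_{k}=\Delta+d\,\frac{\delta_{k}}{y_{k}}+\Oh(a^{2}),\qquad d=\frac{1-\kappa(\Delta)}{|\kappa'(\Delta)|}.
\end{equation}
For $j\leq N$ we have $1-\cos j\Delta=\tan(j\Delta/2)\sin j\Delta\leq N^{-1}(\tan b)\,j\sin j\Delta$. Hence $d\leq N^{-1}\tan b$.

\proofpart{B. Removal of the Carrier}

Let $E=e^{\Delta\Omega}$. The matrix $E-I$ is invertible, and $\Psi=\Delta(E-I)^{-1}M$ satisfies
\[
\Psi(\phi+\Delta)-\Psi(\phi)=\Delta\,M(\phi).
\]
Set $\xi_{k}=x_{k}-\eta y_{k}K\Psi(\phi_{k})=x_{k}+\Oh(a)$. By \eqref{eq:x} and \eqref{eq:Delta},
\begin{align*}
\xi_{k+1}-\xi_{k}&=\eta K\bigl[y_{k}M(\phi_{k})\Delta_{k}-y_{k+1}\Psi(\phi_{k}+\Delta_{k})+y_{k}\Psi(\phi_{k})\bigr]\\
&=\eta K\bigl[Z(\phi_{k})\delta_{k}+\Oh(a^{2})\bigr],
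\end{align*}
where
\[
Z(\phi)=dM(\phi)-\Psi(\phi+\Delta)-d\,\Psi'(\phi+\Delta)=\bigl[dI-\Delta(I+d\Omega)E(E-I)^{-1}\bigr]M(\phi).
\]

The increment of $\theta$ from $t_{k}$ to $t_{k+1}$ is $a[S(\phi_{k}+\Delta)-S(\phi_{k})]+\Oh(a^{2}+a\nu)$. The midpoint of its two endpoints is $\theta^{*}+\xi_{k}+\Oh(a)$. Since $Q$ is quadratic,
\[
\delta_{k}=a\,[S(\phi_{k}+\Delta)-S(\phi_{k})]^{T}H^{*}\xi_{k}+\Oh(a^{2}+a\nu\|\xi_{k}\|).
\]
Put $A(\phi)=Z(\phi)[S(\phi+\Delta)-S(\phi)]^{T}$. Using $a\eta=1/\omega$, we obtain
\begin{equation}\label{eq:xi}
\xi_{k+1}-\xi_{k}=\frac1\omega\bigl[KA(\phi_{k})H^{*}\xi_{k}+\Oh(a+\nu\|\xi_{k}\|)\bigr].
\end{equation}

The mean of $M(\phi)S(\phi+\Delta)^{T}$ is $E^{-1}$. Therefore $\langle A\rangle=\Delta\,\Gamma$, with
\begin{equation}\label{eq:Gamma}
\Gamma=I+\frac d\Delta\bigl(e^{-\Delta\Omega}-I+\Delta\Omega\bigr),\qquad
\|\Gamma-I\|\leq\frac d\Delta\,\frac{(N\Delta)^{2}}{2}\leq b\tan b<\rho.
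\end{equation}
The degree of $A$ is at most $2\bar N$, and $e^{il\Delta}\neq1$ for $0<|l|\leq2\bar N$. Hence some trigonometric polynomial $\Pi$ satisfies $\Pi(\phi+\Delta)-\Pi(\phi)=A(\phi)-\langle A\rangle$. Define
\[
\zeta_{k}=H^{*}\bigl(\xi_{k}-\omega^{-1}K\Pi(\phi_{k})H^{*}\xi_{k}\bigr)=H^{*}x_{k}+\Oh(a).
\]
Since $\Delta_{k}=\Delta+\Oh(a)$ and $1/\omega\leq a^{2}$, equation \eqref{eq:xi} becomes
\begin{equation}\label{eq:zeta}
\zeta_{k+1}=\zeta_{k}+\frac\Delta\omega\bigl[H^{*}K\Gamma\zeta_{k}+\Oh(a+\nu\|\zeta_{k}\|)\bigr].
\end{equation}

\proofpart{C. Stability Analysis}

Write $\|\zeta\|_{P}^{2}=\zeta^{T}P\zeta$. Assumption~\ref{as:2} and \eqref{eq:Gamma} give
\[
\zeta^{T}PH^{*}K\Gamma\zeta\leq-m_{1}\|\zeta\|_{P}^{2},\qquad m_{1}=\frac{\alpha-\beta\|\Gamma-I\|}{2\lambda_{\max}(P)}>m.
\]
Choose $m_{2}\in(m,m_{1})$. For small $a$ and $\nu$, \eqref{eq:zeta} implies
\[
\|\zeta_{k+1}\|_{P}\leq(1-m_{2}\Delta/\omega)\|\zeta_{k}\|_{P}+\Oh(a/\omega).
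\]
Hence $\|\zeta_{k}\|_{P}\leq e^{-m_{2}k\Delta/\omega}\|\zeta_{0}\|_{P}+\Oh(a)$. Since $t_{k}=k(\Delta+\Oh(a))/\omega$, for small $a$ we get
\[
\|x_{k}\|\leq C_{1}e^{-mt_{k}}\|x_{0}\|+C_{1}a
\]
with a constant $C_{1}\geq1$. If $C_{1}(r_{0}+a_{0})\leq r$, induction shows that $\|x_{k}\|\leq r$ for all $k$. All the estimates therefore persist, and $t_{k}\to\infty$. Finally, $\theta(t)-\theta^{*}=x_{k}+\Oh(a)$ on $[t_{k},t_{k+1}]$, which yields \eqref{eq:acc}.
\end{proof}

By Proposition~\ref{prop:zero}, the order $1/\omega$ of the dwell time cannot be improved.

\begin{remark}\label{rem:ct}
The continuously updated loop $\dot{\hat\theta}=K\hat G$ needs no helical structure. Take a periodic $\Psi$ with $\Psi'=M$, and put $\xi=x-\eta yK\Psi$. Then
\[
\frac{d\xi}{d\phi}=-\eta K\Psi\frac{dy}{d\phi}=\frac1\omega\bigl[-K\Psi S'^{T}H^{*}\xi+\Oh(a+\nu\|\xi\|)\bigr],
\]
and $-\langle\Psi S'^{T}\rangle=\langle MS^{T}\rangle=I$. The rest of the proof applies with derivatives in place of differences and with $\Gamma=I$. Thus \eqref{eq:acc} holds for every dither in Assumption~\ref{as:3}, and the failures below are due to the trigger.
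\end{remark}

\section{Non-Helical Dithers in Extremum Seeking}\label{sec:neg}

Theorem~\ref{thm:neg} shows that every other regular dither without zeros fails along a sequence of thresholds tending to zero.

\begin{theorem}\label{thm:neg}
Let Assumptions~\ref{as:1}--\ref{as:3} hold. Suppose that $M$ is regular, has no zero, and is not helical. Put $L=\int_{0}^{2\pi}\|M'\|/\|M\|\,d\phi$. For every sufficiently large prime $q$ there is a compact interval $I_{q}$, possibly a single point, that depends only on $M$, lies within $\Oh(q^{-2})$ of $L/q$, and has the following properties.
\begin{enumerate}
\item[(a)] At some threshold in $I_{q}$, the loop is not accurate.
\item[(b)] Suppose that $I_{q}$ has positive length, and fix $\phi_{0}$. For all but finitely many $\rho\in I_{q}$ and every admissible $r$, there are $\varepsilon,C>0$ such that, if $a\leq\varepsilon$ and $a\omega\geq1/\varepsilon$, every solution with $\|x(0)\|\leq r$ leaves the ball $\|x\|\leq r$ by time $Ca$.
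\item[(c)] If the highest harmonic of $M$ is not circular, then $I_{q}$ has positive length.
\end{enumerate}
\end{theorem}

\begin{proof}
Part A introduces cycles of events and their bias. Part B shows that the bias is nonzero for large primes. Part C proves (c), and Part D proves (b) and (a).

\proofpart{A. Cycles of Events}

For $0\leq\rho\leq\rho_{1}$ we have $\partial_{\rho}f_{\rho}^{q}>0$, and $f_{\rho}(\phi)-\phi$ is at least a positive constant times $\rho$. Hence, for every large integer $q$ and every $\phi$, exactly one threshold $\varrho_{q}(\phi)\in(0,\rho_{1})$ satisfies
\begin{equation}\label{eq:close}
f_{\varrho_{q}(\phi)}^{\,q}(\phi)=\phi+2\pi.
\end{equation}
The function $\varrho_{q}$ is analytic, $2\pi$-periodic and of order $1/q$. By \eqref{eq:f}, the integral of $\|M'\|/\|M\|$ from $\phi$ to $f_{\rho}(\phi)$ is $\rho+\Oh(\rho^{2})$. Summing over the $q$ steps gives $\varrho_{q}=L/q+\Oh(q^{-2})$. We define $I_{q}=\varrho_{q}(\R)$.

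Let $g(\phi)=f_{\varrho_{q}(\phi)}(\phi)$. The points $\phi$ and $g(\phi)$ belong to the same cycle, so uniqueness in \eqref{eq:close} gives $\varrho_{q}\circ g=\varrho_{q}$. The events of that cycle are therefore at the phases $\psi_{k}(\phi)=g^{k}(\phi)$. These analytic functions satisfy
\begin{equation}\label{eq:psi}
\psi_{k}\circ g=\psi_{k+1},\qquad\psi_{q}=\psi_{0}+2\pi,\qquad\psi_{k}(\phi+2\pi)=\psi_{k}(\phi)+2\pi.
\end{equation}
The \emph{bias} of the cycle is the integral of the held carrier over one period:
\begin{equation}\label{eq:B}
B_{q}=\sum_{k=0}^{q-1}M(\psi_{k})(\psi_{k+1}-\psi_{k}).
\end{equation}

Let $\mathcal K$ be the fraction field of the ring of complex-valued analytic functions on $\R$. Under the derivation $d/d\phi$, its field of constants is $\C$. Put $z_{k}=e^{i\psi_{k}}$ and $\mathcal L=\C(z_{0},\dots,z_{q-1})\subset\mathcal K$. We claim that
\begin{equation}\label{eq:trdeg}
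\operatorname{trdeg}_{\C}\mathcal L=1.
\end{equation}
By \eqref{eq:fourier}, the vector $V_{k}:=M(\psi_{k})$ is a Laurent polynomial in $z_{k}$. The trigger gives $q$ algebraic equations
\begin{equation}\label{eq:alg}
(V_{k+1}-V_{k})^{T}(V_{k+1}-V_{k})=\varrho_{q}^{2}\,V_{k+1}^{T}V_{k+1},\qquad0\leq k<q,
\end{equation}
where $z_{q}=z_{0}$. Regard them as equations for $(z_{1},\dots,z_{q-1},\varrho_{q})$ over $\C(z_{0})$.

Their Jacobian is nonsingular at every real $\phi$. Indeed, since $\varrho_{q}>0$ and $\partial_{s}R>0$, a kernel vector written in phase coordinates satisfies
\[
\dot\psi_{k+1}=f_{\rho}'(\psi_{k})\,\dot\psi_{k}+\partial_{\rho}f_{\rho}(\psi_{k})\,\dot\rho,\qquad\dot\psi_{0}=\dot\psi_{q}=0,
\]
at $\rho=\varrho_{q}(\phi)$. All coefficients are positive, so $\dot\rho=0$ and then every $\dot\psi_{k}=0$. By Fact~1 of the Appendix, $\mathcal L$ is algebraic over $\C(z_{0})$. This proves \eqref{eq:trdeg}.

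\proofpart{B. Cycles of Prime Length Are Biased}

Let $q$ be prime and suppose that $B_{q}\equiv0$. By \eqref{eq:psi} and \eqref{eq:B}, this is an affine relation among $\psi_{0},\dots,\psi_{q-1}$ with coefficients in $\mathcal L^{n}$. It is nontrivial, because the coefficient of $\psi_{1}$ is $V_{0}-V_{1}\neq0$. Together with \eqref{eq:trdeg}, this gives
\[
\operatorname{trdeg}_{\C}\C(\psi_{0},\dots,\psi_{q-1},z_{0},\dots,z_{q-1})\leq q.
\]
Ax's theorem (Theorem~\ref{thm:ax}), applied to the functions $i\psi_{k}$, shows that some nontrivial rational combination $\sum_{k<q}n_{k}\psi_{k}$ is constant.

Consider the set of all such relations,
\[
\mathcal J=\Bigl\{\sum_{k<q}n_{k}X^{k}\in\mathbb Q[X]/(X^{q}-1):\ \sum_{k<q}n_{k}\psi_{k}\text{ is constant}\Bigr\}.
\]
Composing a relation with $g$ and using \eqref{eq:psi} shows that $\mathcal J$ is closed under multiplication by $X$. Hence it is an ideal. Replacing $\phi$ by $\phi+2\pi$ shows that $\sum n_{k}=0$ in every relation.

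Thus $\mathcal J$ contains a nonzero polynomial of degree less than $q$ that is divisible by $X-1$. Since $q$ is prime, $(X^{q}-1)/(X-1)$ is irreducible over $\mathbb Q$. The greatest common divisor of our polynomial and $X^{q}-1$ is therefore $X-1$, and so $X-1\in\mathcal J$. This says that $\psi_{1}-\psi_{0}$ is constant. By \eqref{eq:psi},
\begin{equation}\label{eq:rot}
g(\phi)=\phi+2\pi/q.
\end{equation}

Put $s=2\pi/q$. By \eqref{eq:rot}, the trigonometric polynomial
\[
\phi\mapsto\|M(\phi+s)-M(\phi)\|^{2}-\varrho_{q}(0)^{2}\|M(\phi+s)\|^{2}
\]
vanishes at the $q$ points $0,s,\dots,(q-1)s$. Its degree is at most $2N$, so it vanishes identically if $q>4N$. Then $R(\phi,2\pi/q)$ does not depend on $\phi$.

Suppose now that $B_{q}\equiv0$ for infinitely many primes. The function $R^{2}$ is analytic on $\R^{2}$, so the identity theorem in $s$ gives $R(\phi,s)^{2}=h(s)$ for all $\phi$ and $s$, where $h(s)=R(0,s)^{2}$. Exchanging the two ends of a chord yields
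\[
h(s)\|M(\phi+s)\|^{2}=\|M(\phi+s)-M(\phi)\|^{2}=h(-s)\|M(\phi)\|^{2}.
\]
Averaging in $\phi$ gives $h(s)=h(-s)$. Since $h(s)>0$ for small $s\neq0$, the norm $\|M\|$ is constant. Therefore
\[
M(\phi)^{T}M(\phi')=\sum_{j,l}c_{j}^{T}c_{l}\,e^{i(j\phi+l\phi')}
\]
depends only on $\phi-\phi'$. This forces $c_{j}^{T}c_{l}=0$ whenever $j+l\neq0$. The case $l=j$ says that each harmonic is circular. The cases $|l|\neq|j|$ say that different harmonics are orthogonal. So $M$ is helical, contrary to the hypothesis.

Hence $B_{q}\not\equiv0$ for every large prime $q$. Being analytic and periodic, $B_{q}$ has finitely many zeros modulo $2\pi$.

\proofpart{C. Existence of Locking Intervals}

Assume that $c_{N}^{T}c_{N}\neq0$, and suppose that $\varrho_{q}$ equals a constant $\rho\in(0,1)$. We show that $\rho$ is bounded below independently of $q$. Since $\varrho_{q}\to0$, this proves (c).

By \eqref{eq:trdeg}, $\mathcal L$ is the field of meromorphic functions on a compact Riemann surface. Composition with $g$ is an automorphism of $\mathcal L$ over $\C$ that sends $z_{k}$ to $z_{k+1}$. Put $p_{k}=V_{k}^{T}V_{k}$. The first equation in \eqref{eq:alg} reads
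\begin{equation}\label{eq:p}
p_{0}+(1-\rho^{2})p_{1}=2V_{0}^{T}V_{1}.
\end{equation}

Fix a point of the surface, and let $o_{k}=|\operatorname{ord}z_{k}|$ there. Because $c_{N}^{T}c_{N}\neq0$, the function $p_{k}$ has a pole of order exactly $2No_{k}$ if $o_{k}>0$. It has no pole if $o_{k}=0$. The pole order of $V_{0}^{T}V_{1}$ is at most $N(o_{0}+o_{1})$. Thus \eqref{eq:p} forces $o_{0}=o_{1}$. It follows that $p_{0}$ and $p_{1}$ have the same pole divisor $D$. This divisor is invariant under the automorphism, and $W=p_{0}/p_{1}$ is finite and nonzero on its support.

Near a point of $D$, each of $V_{0}$ and $V_{1}$ is asymptotic to a scalar multiple of $c_{N}$ or of $\overline{c_{N}}$. At that point, therefore, $(V_{0}^{T}V_{1})^{2}/(p_{0}p_{1})$ equals $1$ or $\chi^{2}$, where
\[
\chi=\frac{c_{N}^{T}\overline{c_{N}}}{|c_{N}^{T}c_{N}|}\geq1.
\]
Squaring \eqref{eq:p} and dividing by $p_{1}^{2}$ shows that $(W+1-\rho^{2})^{2}$ equals $4W$ or $4\chi^{2}W$ there. So the value of $W$ is the square of one of the four positive numbers
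\begin{equation}\label{eq:X}
X_{1,2}=1\pm\rho,\qquad X_{3,4}=\chi\pm\sqrt{\chi^{2}-1+\rho^{2}}.
\end{equation}

Let $W(D)>0$ be the product of the values of $W$ over $D$, counted with multiplicity. Since $D$ is invariant, each function $p_{k}/p_{k+1}$ has this same product over $D$. But $\prod_{k<q}p_{k}/p_{k+1}=1$. Hence $W(D)^{q}=1$, and so $W(D)=1$.

The degree of $D$ may grow with $q$, so we pass to the subfield $\mathcal L_{0}=\C(z_{0},z_{1})$, which contains $W$ and $p_{0}$. After multiplication by $z_{1}^{2N}$, equation \eqref{eq:p} is a polynomial equation of degree $4N$ in $z_{1}$. Also $[\C(z_{0}):\C(p_{0})]=4N$. By Fact~2 of the Appendix, the pole divisor $D_{0}$ of $p_{0}$ in $\mathcal L_{0}$ has degree between $1$ and $16N^{2}$, and $W(D)=W(D_{0})^{[\mathcal L:\mathcal L_{0}]}$. Consequently,
\begin{equation}\label{eq:rel}
X_{1}^{n_{1}}X_{2}^{n_{2}}X_{3}^{n_{3}}X_{4}^{n_{4}}=1
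\end{equation}
for some nonnegative integers with $1\leq n_{1}+n_{2}+n_{3}+n_{4}\leq16N^{2}$.

None of these finitely many equations holds identically in $\rho\in(0,1)$. If $n_{2}+n_{4}>0$, the left side tends to zero as $\rho\to1$. Otherwise it exceeds one. Moreover, the functions \eqref{eq:X} extend analytically across $\rho=0$; for $\chi=1$ they are simply $1\pm\rho$. Hence there is an interval $(0,\rho_{2})$, independent of $q$, on which none of the equations \eqref{eq:rel} has a solution. This proves (c).

\proofpart{D. Instability of the Closed Loop}

Fix a large prime $q$, a threshold $\rho\in I_{q}$ and an admissible $r$. Define
\[
T(\phi)=f_{\rho}^{q}(\phi)-2\pi,\qquad
B(\phi)=\sum_{k=0}^{q-1}M(f_{\rho}^{k}(\phi))\bigl(f_{\rho}^{k+1}(\phi)-f_{\rho}^{k}(\phi)\bigr).
\]
The fixed points of $T$ are the solutions of $\varrho_{q}(\phi)=\rho$, and $B=B_{q}$ at these points. Group the events into rounds of $q$, and put $\vartheta_{j}=\phi_{jq}-2\pi j$. As long as the solution stays in the ball $\|x\|\leq r$, Lemma~\ref{lem:pert} and \eqref{eq:x} give
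\begin{align}
\vartheta_{j+1}&=T(\vartheta_{j})+\Oh(a+\eta),\label{eq:r1}\\
x_{(j+1)q}-x_{jq}&=\eta\bigl[Q(\theta^{*}+x_{jq})\,KB(\vartheta_{j})+\Oh(a+\eta)\bigr].\label{eq:r2}
\end{align}

Let $\phi_{*}$ be a fixed point with $B_{q}(\phi_{*})\neq0$, and let $v$ be the unit vector along $Q^{*}KB_{q}(\phi_{*})$. On the ball, $Q$ has the sign of $Q^{*}$ and is bounded away from zero. By \eqref{eq:r2}, there are $\delta,\gamma>0$ such that, for small $a$ and $\eta$,
\begin{equation}\label{eq:drift}
|\vartheta_{j}-\phi_{*}|\leq\delta\quad\Longrightarrow\quad v^{T}(x_{(j+1)q}-x_{jq})\geq\gamma\eta.
\end{equation}

\emph{Case 1: $I_{q}$ has positive length.} Exclude from $I_{q}$ the critical values of $\varrho_{q}$, its values at the zeros of $B_{q}$, and $\varrho_{q}(\phi_{0})$. These are finitely many thresholds. For any other $\rho\in I_{q}$, differentiating \eqref{eq:close} gives
\[
T'-1=-(\partial_{\rho}f_{\rho}^{q})\,\varrho_{q}'\neq0
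\]
at every fixed point of $T$.

The map $T$ is increasing, and $\phi_{0}$ lies strictly between two of its fixed points. Thus $T^{j}(\phi_{0})$ converges strictly monotonically to a fixed point $\phi_{*}$. Necessarily $0<T'(\phi_{*})<1$, and $B_{q}(\phi_{*})\neq0$. Shrink $\delta$ so that $T$ is a contraction on $U=[\phi_{*}-\delta,\phi_{*}+\delta]$, and choose $j_{0}$ with $|T^{j_{0}}(\phi_{0})-\phi_{*}|<\delta/2$.

For small $a$ and $\eta$, \eqref{eq:r1} gives $\vartheta_{j}\in U$ for all $j\geq j_{0}$, until the solution leaves the ball. By \eqref{eq:drift}, it leaves within $j_{0}+1+2r/(\gamma\eta)$ rounds. Each round lasts $\Oh(1/\omega)$, so the exit time is $\Oh(1/(\eta\omega))=\Oh(a)$. This proves (b).

Now take $x(0)=0$ and $\omega=1/(\nu_{0}a^{2})$, with any fixed $\nu_{0}>0$. Then $\eta=\nu_{0}a\to0$ as $a\to0$, so (b) applies. On the other hand, \eqref{eq:acc} would give $\sup_{t}\|x(t)\|=\Oh(a)$. This proves (a) in Case~1.

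\emph{Case 2: $I_{q}=\{\rho\}$.} Now $T$ is the identity. Choose $\phi_{0}=\phi_{*}$ with $B_{q}(\phi_{*})\neq0$, and again take $x(0)=0$ and $\eta=\nu_{0}a$. By \eqref{eq:r1}, $|\vartheta_{j}-\phi_{*}|\leq C_{2}aj$ for some $C_{2}>0$. Hence \eqref{eq:drift} applies during the first $\lfloor\delta/(C_{2}a)\rfloor$ rounds, unless the solution leaves the ball earlier. In either event,
\[
\liminf_{a\to0}\ \sup_{t}\|x(t)\|\geq\min\{r,\ \gamma\nu_{0}\delta/C_{2}\}>0.
\]
This contradicts \eqref{eq:acc} for every $\nu_{0}$, and completes the proof of (a).
\end{proof}

\begin{corollary}\label{cor}
Let Assumptions~\ref{as:1}--\ref{as:3} hold and let the dither be regular. The loop is accurate at all sufficiently small thresholds if and only if the dither is helical. A regular dither with this property exists if and only if $n$ is even.
\end{corollary}

\begin{proof}
Sufficiency is Theorem~\ref{thm:pos}. Necessity follows from Proposition~\ref{prop:zero} if $M$ has a zero, and from Theorem~\ref{thm:neg}(a) otherwise. A helical dither requires an even $n$, and \eqref{eq:explicit} is regular and helical.
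\end{proof}

\section{Examples}\label{sec:ex}

\emph{Distinct frequencies.} Let $n\geq2$, and shift the sinusoids of \cite{ROHDK} to
\[
S_{l}=b_{l}\sin(j_{l}\phi+\varphi_{l}),\qquad M_{l}=(2/b_{l})\sin(j_{l}\phi+\varphi_{l}).
\]
A zero of $M$ or of $M'$ requires $j_{2}\varphi_{1}-j_{1}\varphi_{2}\in(\pi/2)\mathbb Z$. So for almost all phases, $M$ is regular and has no zero. Its highest harmonic moves along one coordinate axis, and parts (b) and (c) of Theorem~\ref{thm:neg} apply. If $Q^{*}H^{*}$ is positive definite, then at the thresholds given there the solution starting at the optimizer satisfies
\[
\lim_{a\to0}\ \liminf_{\omega\to\infty}\ \sup_{t}\|\theta(t)-\theta^{*}\|=\infty.
\]
An $\Oh(a+1/\omega)$ estimate would make this limit zero.

\emph{Why the cycle length matters.} The signal $M=2(\sin\phi,\cos7\phi)^{T}$ has the frequency ratio simulated in \cite{ROHDK}. It is regular, has no zero, and satisfies $M(\phi+\pi)=-M(\phi)$. Hence $f_{\rho}$ commutes with translation by $\pi$. Let $q$ be even and $\rho=\varrho_{q}(\phi)$. The second iterate of the increasing map $f_{\rho}^{q/2}-\pi$ fixes $\phi$, so the map itself fixes $\phi$. The terms $k$ and $k+q/2$ in \eqref{eq:B} then cancel. Thus $B_{q}\equiv0$ for all large even $q$, whereas $B_{q}\not\equiv0$ for all large primes $q$. No expansion of the bias in powers of $1/q$ can detect this obstruction.

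\emph{A remedy for odd $n$.} Corollary~\ref{cor} concerns a trigger that monitors the $n$ components of $\hat G$. One additional monitored component removes the obstruction. Let $(\tilde S,\tilde M)$ be the dither \eqref{eq:explicit} in dimension $n+1$, and let $J=[\,I_{n}\ \ 0\,]$. Perturb the input by $aJ\tilde S$, apply \eqref{eq:trig} to the signal $\tilde My/a$, and use the gain $KJ$. The proof of Theorem~\ref{thm:pos} goes through with $K\Gamma$ replaced by $KJ\Gamma J^{T}$. Since $\|J\Gamma J^{T}-I\|\leq\|\Gamma-I\|$, this modified loop is accurate for all $\sigma\in(0,1)$.

\section{Conclusion}\label{sec:con}

For the static relative trigger on a quadratic map with $Q^{*}\neq0$, we have classified the regular trigonometric dithers that preserve the accuracy of extremum seeking at all small thresholds. They are exactly the helical ones. Within this class, no choice succeeds for an odd number of inputs, while an explicit choice succeeds at every admissible threshold for an even number.

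The argument gives no estimate of the length of $I_{q}$ or of the size of the bias. Both may be very small, so the instability may appear only at very small amplitudes. If $I_{q}$ is a single point, which for large $q$ requires a circular highest harmonic, we have shown failure only for $\omega$ of order $a^{-2}$. Dithers without zeros whose derivative vanishes, and the dynamic trigger of \cite{ROHDK}, are not covered.

\appendix
\section*{Appendix: Results from Algebra}

\begin{theorem}[Ax {\cite[Theorem~3]{Ax}}, case of one derivation]\label{thm:ax}
Let $\mathcal K$ be a differential field whose field of constants is $\C$. Let $w_{1},\dots,w_{q}$ and $z_{1},\dots,z_{q}$ be elements of $\mathcal K$ with $z_{k}\neq0$ and $z_{k}'=w_{k}'z_{k}$. If no nontrivial rational linear combination of the $w_{k}$ is constant, then
\[
\operatorname{trdeg}_{\C}\C(w_{1},\dots,w_{q},z_{1},\dots,z_{q})\geq q+1.
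\]
\end{theorem}

\noindent\textbf{Fact 1} \cite[Chapter~VIII, \S5]{Lang}. Suppose that $q$ elements of an extension of a field $F$ satisfy $q$ polynomial equations over $F$, and that the Jacobian determinant at this solution is nonzero. Then these elements are algebraic over $F$.

\medskip
\noindent\textbf{Fact 2} \cite[Chapters~1 and~3]{Stich}. Let $\mathcal L_{0}\subset\mathcal L$ be function fields of one variable over $\C$, and let $p\in\mathcal L_{0}$ be nonconstant. The pole divisor $D_{0}$ of $p$ in $\mathcal L_{0}$ has degree $[\mathcal L_{0}:\C(p)]$. Its pole divisor $D$ in $\mathcal L$ is the pullback of $D_{0}$, and the ramification indices over any point sum to $[\mathcal L:\mathcal L_{0}]$. In particular, $W(D)=W(D_{0})^{[\mathcal L:\mathcal L_{0}]}$ for every $W\in\mathcal L_{0}$ that is finite and nonzero on the support of $D_{0}$.

\begin{thebibliography}{99}
\small

\bibitem{AP} M. Abdelgalil and J. I. Poveda. On event-triggered extremum seeking via standard and Lie-bracket averaging: A hybrid dynamical systems approach. arXiv:2512.09113, 2025.

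\bibitem{AK} K. B. Ariyur and M. Krstic. \emph{Real-Time Optimization by Extremum-Seeking Control}. Wiley, 2003.

\bibitem{Arnold} V. I. Arnold. Small denominators I: Mappings of the circumference onto itself. \emph{Amer. Math. Soc. Transl. Ser. 2}, 46:213--284, 1965.

\bibitem{Ax} J. Ax. On Schanuel's conjectures. \emph{Annals of Mathematics}, 93:252--268, 1971.

\bibitem{BH} D. P. Borgers and W. P. M. H. Heemels. Event-separation properties of event-triggered control systems. \emph{IEEE Trans. Automatic Control}, 59:2644--2656, 2014.

\bibitem{GKN} A. Ghaffari, M. Krstic, and D. Ne\v{s}i\'c. Multivariable Newton-based extremum seeking. \emph{Automatica}, 48:1759--1767, 2012.

\bibitem{GM} G. de A. Gleizer and M. Mazo Jr. Chaos and order in event-triggered control. arXiv:2201.04462, 2022.

\bibitem{GH} P. Griffiths and J. Harris. A Poncelet theorem in space. \emph{Commentarii Mathematici Helvetici}, 52:145--160, 1977.

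\bibitem{KW} M. Krstic and H.-H. Wang. Stability of extremum seeking feedback for general nonlinear dynamic systems. \emph{Automatica}, 36:595--601, 2000.

\bibitem{Lang} S. Lang. \emph{Algebra}. Revised third edition, Springer, 2002.

\bibitem{Codesign} R. Luo, P. H. S. Coutinho, V. H. P. Rodrigues, T. R. Oliveira, and M. Krstic. Towards co-designed event-triggered extremum seeking. arXiv:2608.10246, 2026.

\bibitem{RT} A. Rajan and P. Tallapragada. Asymptotic behavior of inter-event times in planar systems under event-triggered control. arXiv:2201.02090, 2022.

\bibitem{SG2} \emph{Robust event-triggered extremum seeking: A small gain paradigm}. Preprint, arXiv:2612.06890, 2026.

\bibitem{ROHDK} V. H. P. Rodrigues, T. R. Oliveira, L. Hsu, M. Diagne, and M. Krstic. Event-triggered extremum seeking control systems. arXiv:2312.08512, 2023.

\bibitem{SG1} V. H. P. Rodrigues, T. R. Oliveira, M. Krstic, and Z.-P. Jiang. Small-gain analysis of robust event-triggered extremum seeking for scalar maps. arXiv:2611.25161, 2026.

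\bibitem{Newton} V. H. P. Rodrigues, T. R. Oliveira, M. Krstic, and P. Tabuada. Event-triggered Newton extremum seeking for multivariable optimization. arXiv:2601.14416, 2026.

\bibitem{Stich} H. Stichtenoth. \emph{Algebraic Function Fields and Codes}. Second edition, Springer, 2009.

\bibitem{T} P. Tabuada. Event-triggered real-time scheduling of stabilizing control tasks. \emph{IEEE Trans. Automatic Control}, 52:1680--1685, 2007.

\bibitem{vNS} J. von Neumann and I. J. Schoenberg. Fourier integrals and metric geometry. \emph{Trans. Amer. Math. Soc.}, 50:226--251, 1941.

\end{thebibliography}

\end{document}
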